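# On Competitive Prediction via Mixtures and Greedy Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weissman and Merhav studied the loss of the best of $e^{nR}$ predictors on a random sequence of length $n$. For a known source, they placed this loss between the Shannon lower bound and the distortion-rate function of any innovation process. For arbitrarily varying innovations, they determined the achievable rate-loss region by means of capacity-achieving channel codes. We prove both theorems, and the accompanying bounds on error exponents, from two elementary lemmas. The first turns a predictor set into one probability distribution and gives every converse. The second builds a code-book greedily, and the same code-book serves all state sequences. The resulting proof of the universal theorem uses no channel codes, types, random code-books, or coding theorems.

*Index Terms:* Arbitrarily varying source, competitive prediction, error exponents, greedy covering, maximum entropy, Shannon lower bound.

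## 1 Introduction

In competitive prediction, one chooses $e^{nR}$ predictors before seeing the data and is then charged the loss of the best of them. The problem was posed by Weissman and Merhav in [18], and was later studied as source coding with feed-forward (cf. [13, 16]). The report [18] has a principal theorem in each of two settings. Its Theorem 1 bounds the optimal expected loss for a known source. Its Theorem 7 characterizes what can be achieved universally when the innovations are arbitrarily varying. A third result, its Theorem 3, concerns error exponents. Our numbering and comments refer to that report, and not to the journal version [19].

Most of the work in [18] goes into the universal theorem, whose proof takes six lemmas. Among them are a packing lemma derived from [5], a strong converse for constant-composition channel codes, and a conditional type covering lemma. The shortest alternative we know starts from Berger's theorem on the source coding game [2] and then checks that the Shannon lower bound is tight for mixtures of the state distributions. Berger's theorem, however, contains the covering problem. Its proof requires the type covering lemma, concentration of the empirical distribution, and continuity of the rate-distortion function in the source (cf. [14]).

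The proof given here needs none of these. We weight the sequences by a single product distribution and keep choosing balls as long as one of them covers enough new weight. Chebyshev's inequality then shows that, under every state sequence, the uncovered set is improbable. The converse, like the lower bound for a known source, is one application of Gibbs' inequality.

For a known source there was less to simplify. The upper bound is the construction of [18]. Our lower bound dispenses with the ball-volume asymptotics and Jacobians of [18], and with the directed information of [13, 16]. It also avoids a step of [18] that fails for general processes (Section 3.D).

The ingredients have a history.

- Exponentiating a loss to obtain a probability assignment, and mixing over experts, are standard in prediction (cf. [12, 17]). For ordinary codes, this is the Kraft-inequality route to the Shannon lower bound [3, 11].
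- The greedy construction is in the spirit of Feinstein's maximal codes [6], their use for source coding in [5], and greedy set covering [9]. The bound it yields resembles Shannon's random coding bound (cf. [8, Theorem 1]). What matters here is that the code-book is fixed before the source and the test channel are.
- Drawing the states at random is from [2]. The minimax property of the maximum-entropy distribution is from [4, 15].
- Our treatment of exponents follows Marton's outline [10].

Section 2 fixes notation. Sections 3 and 4 state the results for the two settings, and Sections 5 and 6 prove them. The entire proof of the universal theorem consists of Sections 5.A and 6. Section 7 mentions possible extensions.

## 2 Notation and Preliminaries

The alphabet $\mathcal X$ is a finite group, written additively, or the real line. Integrals, densities, volumes and entropies refer to counting measure in the first case and to Lebesgue measure in the second. Differential entropies are assumed to be defined, with value $-\infty$ when there is no density. Logarithms are natural, and an infimum over the empty set is $\infty$.

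The loss $\rho:\mathcal X\to[0,\infty)$ is a Borel function with $\rho(0)=0$, and $\rho(w^n,y^n)=\frac1n\sum_t\rho(w_t-y_t)$. As in [18], we assume that

$$\lambda(\beta)=-\log\int e^{-\beta\rho(x)}\,dx$$

is finite for all $\beta>0$. For $d\ge0$, put

$$\phi(d)=\inf_{\beta>0}\,[\beta d-\lambda(\beta)],\qquad \phi^{-1}(\alpha)=\inf\{d\ge0:\phi(d)\ge\alpha\}.\tag{1}$$

This $\phi$ is the maximum-entropy function of [18, eq. (3)]. We use only formula (1).

For a distribution $P$ on a finite $\mathcal X$, let $R(P,d)$ be the minimum of $I(W;Y)$ over $\mathcal X$-valued pairs with $W\sim P$ and $E\rho(W-Y)\le d$. We say that $P$ *attains the Shannon lower bound (SLB) at $d$* if $R(P,d)=H(P)-\phi(d)$. The output distribution of a channel $V$ with input $P$ is written $PV$.

Types appear only in Section 5.C. There, $T_P$ is the set of $n$-sequences with empirical distribution $P$. We use the standard facts that there are at most $(n+1)^{|\mathcal X|}$ types and that $Q^n(T_P)\le e^{-nD(P\|Q)}$ [5].

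## 3 The Non-Universal Setting

### A. Problem Formulation

A predictor $F$ is a sequence of Borel maps $F_t:\mathcal X^{t-1}\to\mathcal X$. For a finite predictor set $\mathcal G$ and a process $\mathbf X$, let

$$L_F(x^n)=\frac1n\sum_{t=1}^n\rho\big(x_t-F_t(x^{t-1})\big),\qquad L(\mathcal G,x^n)=\min_{F\in\mathcal G}L_F(x^n),$$

$$\Lambda_n(R)=\inf_{|\mathcal G|\le e^{nR}}EL(\mathcal G,X^n).$$

The innovation process $\mathbf W^F$ is given by $W^F_t=X_t-F_t(X^{t-1})$.

Predicting $\mathbf X$ and predicting $\mathbf W^F$ are the same problem. Indeed, if $w_t=x_t-F_t(x^{t-1})$, then $x^t$ and $w^t$ determine each other recursively. The formula $G_t(x^{t-1})=\tilde G_t(w^{t-1})+F_t(x^{t-1})$ therefore defines a bijection $G\leftrightarrow\tilde G$ between predictors, and

$$L_G(x^n)=L_{\tilde G}(w^n).\tag{2}$$

A word $y^n\in\mathcal X^n$ is a predictor that ignores the past. Thus a code-book $\mathcal C\subseteq\mathcal X^n$ is a predictor set, with $L(\mathcal C,w^n)=\min_{y^n\in\mathcal C}\rho(w^n,y^n)$. The distortion-rate function and the lower entropy rate are

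$$D(\mathbf W,R)=\limsup_{n\to\infty}\ \inf_{\mathcal C\subseteq\mathcal X^n,\ |\mathcal C|\le e^{nR}}EL(\mathcal C,W^n),\qquad \underline H(\mathbf X)=\liminf_{n\to\infty}\frac1nH(X^n).$$

### B. Main Results

**Theorem 1** ([18, Theorem 1]). *For every process $\mathbf X$, on either alphabet, and every $R\ge0$,*

$$\phi^{-1}\big(\underline H(\mathbf X)-R\big)\ \le\ \liminf_{n\to\infty}\Lambda_n(R)\ \le\ \limsup_{n\to\infty}\Lambda_n(R)\ \le\ \inf_F D(\mathbf W^F,R).$$

**Theorem 2** ([18, Theorem 3]). *Suppose that $\mathbf W^F$ is i.i.d. with marginal $Q$ for some $F$. For $R,d\ge0$, let*

$$e_n=-\frac1n\log\inf_{|\mathcal G|\le e^{nR}}\Pr\big(L(\mathcal G,X^n)>d\big).$$

*Upper bound: On either alphabet,*

$$\limsup_{n\to\infty}e_n\le\inf_{P:\,H(P)>R+\phi(d)}D(P\|Q).\tag{3}$$

*Lower bound: For finite $\mathcal X$, with $F_d(r)=\inf_{P:\,R(P,d)\ge r}D(P\|Q)$,*

$$\liminf_{n\to\infty}e_n\ge\begin{cases}\lim_{r\uparrow R}F_d(r)&\text{if }R>0,\\ \min_{P:\,E_P\rho\ge d}D(P\|Q)&\text{if }R=0.\end{cases}\tag{4}$$

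### C. Proof Ideas

Each predictor defines a density proportional to $e^{-n\beta L_F}$, and the normalizing constant does not depend on the predictor. Averaging these densities over $\mathcal G$ costs at most $nR$ in log-likelihood. A set that predicted too well would therefore assign the source an expected code length below its entropy.

In the other direction, (2) reduces the task to finding a code-book for the innovations.

### D. Discussion of the Statements

The statements above make three points precise. In each case the alternative reading is false in general.

*1. The distortion-rate function.* We define $D$ through code-books, which is the property used in [18, eq. (46)]. Whenever that equation holds for the mutual-information version of $D$, Theorem 1 gives the bound for that version too. This includes finite-alphabet stationary ergodic innovations, for which the two versions agree [1, 7].

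For arbitrary processes the mutual-information version cannot be used. Take binary Hamming loss, and let $\mathbf X$ be identically zero with probability $1/2$ and a sequence of fair coin flips otherwise. Then $H(X^n)/n\to\frac12\log2$, so that version vanishes at $R=\frac34\log2$. Yet the lower bound, applied to the coin flips alone, gives

$$\liminf_{n\to\infty}\Lambda_n(R)\ge\tfrac12\,\phi^{-1}\big(\tfrac14\log2\big)>0.$$

In this example a single sequence has probability at least $1/2$, although $\underline H(\mathbf X)>0$. Hence the strong converse for general sources invoked in [18, Section 5.A] also fails. Our proof does not use it.

*2. The inverse of $\phi$.* In [18], $\phi^{-1}$ is defined with a strict inequality. Since $\phi$ is concave and nondecreasing, the two definitions agree for all real $\alpha<\sup\phi$. On the real line $\sup\phi=\infty$. For finite $\mathcal X$ the only remaining case is $\alpha=\log|\mathcal X|$, where the strict version would give an infinite lower bound on a bounded loss.

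*3. The constraint in (3).* In [18] it reads $H(P)\ge R+\phi(d)$. For finite $\mathcal X$ the two infima agree unless $R+\phi(d)=\log|\operatorname{supp}Q|$. Above this value both are infinite. Below it, one mixes $P$ with a little of the uniform distribution on $\operatorname{supp}Q$. At this value the non-strict version can fail: for uniform $Q$, $R=0$ and $d=\max\rho$, it equals $0$ while $e_n=\infty$.

## 4 The Universal Setting: Arbitrarily Varying Innovations

### A. Main Result

Let $\mathcal X$ and a state set $\mathcal S$ be finite, and let $V$ be a channel from $\mathcal S$ to $\mathcal X$, with rows $V_s=V(\cdot|s)$. The source is $X_t=W_t+F_t(X^{t-1})$ for a known predictor $F$. Under $P_{s^n}$, the $W_t$ are independent with $W_t\sim V_{s_t}$. The state sequence $s^n$ is unknown.

A pair $(R,d)\in[0,\infty)^2$ is *achievable* if there are predictor sets with $|\mathcal G_n|\le e^{nR}$ and

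$$\max_{s^n\in\mathcal S^n}P_{s^n}\big(L(\mathcal G_n,X^n)>d\big)\to0.\tag{5}$$

The *achievable region* consists of these pairs and their limits. Let $H^*=\max_PH(PV)$, the maximum being over distributions on $\mathcal S$.

**Theorem 3** ([18, Theorem 7]). *Suppose that every $V_s$ attains the SLB at $d$. Then $(R,d)$ lies in the achievable region if and only if*

$$H^*\le R+\phi(d).$$

*The condition is necessary for every $V$.*

### B. Proof Idea

Let $\pi=PV$ attain $H^*$. Random states can imitate an i.i.d. source with marginal $\pi$, which gives the converse.

The same $\pi$ has cross-entropy at most $H^*$ under every state. It is therefore enough to cover $\mathcal X^n$ greedily with respect to $\pi^n$. The state sequence enters only the analysis, so no union over state sequences is needed.

## 5 Proofs for the Non-Universal Setting

### A. Two Lemmas

**Lemma 4** (Mixture). *Let $1\le|\mathcal G|\le e^{nR}$ and $\beta>0$. There is a probability density $q$ on $\mathcal X^n$ such that*

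$$-\frac1n\log q(x^n)\le R+\beta L(\mathcal G,x^n)-\lambda(\beta)\quad\text{for all }x^n.\tag{6}$$

*Consequently, every random vector $X^n$ satisfies*

$$\frac1nH(X^n)\le R+\beta\,EL(\mathcal G,X^n)-\lambda(\beta).\tag{7}$$

*Proof:* Take

$$q(x^n)=\frac1{|\mathcal G|}\sum_{F\in\mathcal G}\ \prod_{t=1}^ne^{\lambda(\beta)-\beta\rho(x_t-F_t(x^{t-1}))}.$$

Each product integrates to one: integrate over $x_n$, then $x_{n-1}$, and so on, using translation invariance. Keeping only the term of the best predictor gives (6). Taking expectations and using Gibbs' inequality, $H(X^n)\le-E\log q(X^n)$, gives (7). $\square$

**Lemma 5** (Greedy covering). *Let $\mathcal X$ be finite, let $\mu$ be a distribution on $\mathcal X^n$, and let $d\ge0$ and $M\ge1$. There is a code-book $\mathcal C$ with $|\mathcal C|\le M$ and the following property. For every pair $(W^n,Y^n)$ with joint distribution $p$, every distribution $\nu$ on $\mathcal X^n$, and every $\gamma>0$,*

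$$\Pr\big(L(\mathcal C,W^n)>d\big)\le\Pr\big(\rho(W^n,Y^n)>d\big)+\Pr\big(p(W^n,Y^n)>\gamma\,\mu(W^n)\nu(Y^n)\big)+\frac\gamma M.\tag{8}$$

*Proof:* For $y\in\mathcal X^n$, let $B(y)=\{w\in\mathcal X^n:\rho(w,y)\le d\}$. Start with $\mathcal C=\emptyset$ and $U=\mathcal X^n$. While some $y$ has $\mu(U\cap B(y))\ge1/M$, add $y$ to $\mathcal C$ and remove $B(y)$ from $U$.

Each step removes mass at least $1/M$, so there are at most $M$ steps. At the end, $U=\{w:L(\mathcal C,w)>d\}$, and $\mu(U\cap B(y))<1/M$ for every $y$.

Suppose that $w\in U$ and that $(w,y)$ belongs to neither event on the right of (8). Then $w\in U\cap B(y)$ and $p(w,y)\le\gamma\mu(w)\nu(y)$. Such pairs have total probability at most

$$\gamma\sum_y\nu(y)\,\mu\big(U\cap B(y)\big)\le\frac\gamma M.\qquad\square$$

### B. Proof of Theorem 1

*Proof of the lower bound:* Let $\ell=\liminf\Lambda_n(R)$, which we may assume finite. In (7), take the infimum over $\mathcal G$ and then the lower limit in $n$. This gives $\underline H(\mathbf X)-R\le\beta\ell-\lambda(\beta)$ for every $\beta>0$. By (1), $\phi(\ell)\ge\underline H(\mathbf X)-R$, and so $\ell\ge\phi^{-1}(\underline H(\mathbf X)-R)$. $\square$

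*Proof of the upper bound:* Fix $F$. By (2), each code-book for $\mathbf W^F$ yields a predictor set for $\mathbf X$ with the same size and the same loss. Hence $\limsup\Lambda_n(R)\le D(\mathbf W^F,R)$. $\square$

On the real line, [18] restricts attention to continuously differentiable predictors. That version is included: the lower bound holds for all Borel predictors, and the predictors $y_t+F_t$ of the upper bound are as smooth as $F$.

### C. Proof of Theorem 2

This subsection is not used elsewhere. By (2), we may assume that $X^n=W^n\sim Q^n$.

*Proof of the upper bound:* Fix $P$ with $H(P)>R+\phi(d)$ and $D(P\|Q)<\infty$. Choose $\beta$ so that $a=R+\beta d-\lambda(\beta)$ is less than $H(P)$, and let $0<\varepsilon<H(P)-a$. By the law of large numbers, the set

$$A_n=\Big\{w^n:\ \prod_tP(w_t)\le e^{-n(a+\varepsilon)},\quad\prod_t\frac{dP}{dQ}(w_t)\le e^{n(D(P\|Q)+\varepsilon)}\Big\}$$

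satisfies $P^n(A_n)\to1$.

Let $|\mathcal G|\le e^{nR}$ and $\mathcal E=\{w^n:L(\mathcal G,w^n)>d\}$. By (6), $q\ge e^{-na}$ outside $\mathcal E$, so the complement of $\mathcal E$ has volume at most $e^{na}$. Thus $P^n(A_n\setminus\mathcal E)\le e^{-n\varepsilon}$, and

$$Q^n(\mathcal E)\ \ge\ e^{-n(D(P\|Q)+\varepsilon)}P^n(A_n\cap\mathcal E)\ \ge\ e^{-n(D(P\|Q)+\varepsilon)}\big(P^n(A_n)-e^{-n\varepsilon}\big).$$

The right side does not depend on $\mathcal G$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (3). $\square$

*Proof of the lower bound:* For $R=0$, use the all-zero word. Its loss exceeds $d$ only on types with $E_P\rho>d$, and summing over these types gives (4).

For $R>0$, fix $0\le r<R$, put $\varepsilon=(R-r)/3$, and choose $\theta\in(0,1)$ with $\theta\log|\mathcal X|\le\varepsilon$. Let $P$ be a type with $R(P,d)\le r$. Mix a test channel attaining $R(P,d)$ with the identity channel, giving the latter weight $\theta$. The resulting channel $\Gamma$ has distortion at most $(1-\theta)d$. By convexity, its mutual information is at most $r+\varepsilon$.

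Let $A\subseteq T_P$ be nonempty. Take $W^n$ uniform on $A$, and obtain $Y^n$ by passing it through the memoryless channel $\Gamma$. Apply Lemma 5 with $\mu$ the law of $W^n$ and

$$\nu=(P\Gamma)^n,\qquad\gamma=e^{n(r+2\varepsilon)},\qquad M=4\gamma.$$

Given $W^n=w^n$, the quantities

$$\frac1n\sum_t\rho(w_t-Y_t)\qquad\text{and}\qquad\frac1n\sum_t\log\frac{\Gamma(Y_t|w_t)}{P\Gamma(Y_t)}$$

are averages of independent terms, with means at most $(1-\theta)d$ and $r+\varepsilon$. Their variances are at most $(\max\rho)^2/n$ and $4|\mathcal X|/n$. The latter bound uses $(u-v)^2\le2u^2+2v^2$ and the fact that $u\log^2u\le1$ on $[0,1]$.

By Chebyshev's inequality, the first two terms on the right of (8) tend to zero uniformly in $P$ and $A$. (If $d=0$, the first term is zero.) So for large $n$, at most $M$ words cover at least half of $A$ within distortion $d$.

Start with $A=T_P$ and repeat on the uncovered part. After at most $1+n\log_2|\mathcal X|$ rounds, all of $T_P$ is covered. The union of these code-books over the types with $R(P,d)\le r$ has at most

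$$4(n+1)^{|\mathcal X|}\big(1+n\log_2|\mathcal X|\big)e^{n(R-\varepsilon)}\le e^{nR}$$

words for large $n$. It fails only on types with $R(P,d)>r$, whose total probability is at most $(n+1)^{|\mathcal X|}e^{-nF_d(r)}$. Letting $n\to\infty$ and then $r\uparrow R$ proves (4). $\square$

## 6 Proof of the Main Result for the Universal Setting

We prove Theorem 3. By (2), we may assume that $X^n=W^n$. Let $\pi=P^*V$ attain $H^*$.

*Proof of the converse part:* Let $\{\mathcal G_n\}$ satisfy (5), and draw the states i.i.d. from $P^*$. Then $W^n\sim\pi^n$, and averaging (5) over the states gives $\Pr(L(\mathcal G_n,W^n)>d)\to0$. Since $\rho$ is bounded, $\limsup EL(\mathcal G_n,W^n)\le d$. Hence (7) yields

$$H^*\le R+\beta d-\lambda(\beta)\quad\text{for all }\beta>0.$$

These inequalities define a closed set of pairs $(R,d)$, so they hold throughout the achievable region. By (1), they say that $H^*\le R+\phi(d)$. $\square$

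*Proof of the direct part:* We first show that

$$E_{V_s}\log\frac1{\pi(W)}\le H^*\quad\text{for every }s.\tag{9}$$

For $0<\theta<1$, the distribution $\pi_\theta=(1-\theta)\pi+\theta V_s$ is of the form $PV$. By the definition of $H^*$ and Gibbs' inequality,

$$H^*\ge H(\pi_\theta)=(1-\theta)E_\pi\log\frac1{\pi_\theta}+\theta E_{V_s}\log\frac1{\pi_\theta}\ge(1-\theta)H^*+\theta E_{V_s}\log\frac1{\pi_\theta}.$$

Thus $E_{V_s}\log(1/\pi_\theta)\le H^*$, and letting $\theta\to0$ gives (9). In particular, $\pi(w)>0$ whenever $V_s(w)>0$.

Now assume that $H^*\le R+\phi(d)$, and fix $\varepsilon>0$. Let $\mathcal C_n$ be the code-book of Lemma 5 for $\mu=\pi^n$, radius $d+\varepsilon$, and $M=e^{n(R+2\varepsilon)}$.

For each $s$, let $p_s(w,y)$ be a joint distribution attaining $R(V_s,d)$. Under $p_s$ we have $W\sim V_s$ and $E\rho(W-Y)\le d$. The SLB hypothesis gives $H(W|Y)=H(V_s)-R(V_s,d)=\phi(d)$.

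Given any $s^n$, draw independent pairs $(W_t,Y_t)\sim p_{s_t}$, so that $W^n$ has law $P_{s^n}$. Apply (8) with $\nu$ the law of $Y^n$ and $\gamma=e^{n(R+\varepsilon)}$:

$$\begin{aligned}P_{s^n}\big(L(\mathcal C_n,W^n)>d+\varepsilon\big)\le{}&\Pr\Big(\frac1n\sum_t\rho(W_t-Y_t)>d+\varepsilon\Big)\\&+\Pr\Big(\frac1n\sum_t\log\frac{p_{s_t}(W_t|Y_t)}{\pi(W_t)}>R+\varepsilon\Big)+e^{-n\varepsilon}.\end{aligned}$$

Each term of the first sum has mean at most $d$. By (9), each term of the second has mean at most $H^*-\phi(d)\le R$. Within each sum the terms are independent and take values in a fixed finite set. Their variances are therefore bounded by a constant $K$ that depends on neither $n$ nor $s^n$. Chebyshev's inequality gives

$$\max_{s^n}P_{s^n}\big(L(\mathcal C_n,W^n)>d+\varepsilon\big)\le\frac{2K}{n\varepsilon^2}+e^{-n\varepsilon}\to0.$$

So $(R+2\varepsilon,d+\varepsilon)$ is achievable for every $\varepsilon>0$, and $(R,d)$ lies in the achievable region. $\square$

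## 7 Future Directions

Theorem 3 and the lower bound (4) were proved for finite alphabets, the setting in which [18] proves them. The report also asserts a real-alphabet analogue of (4). Identity (2) transfers any source coding exponent to the prediction problem, but we have not derived such an exponent on the real line. The greedy procedure terminates on any probability space, so it is natural to ask which moment conditions let the rest of both arguments go through.

Lemma 5 makes no use of the difference structure of the loss. Lemma 4 uses it only to make the normalizing constant independent of the prediction. The two lemmas may therefore also be useful for more general losses.

## References

[1] T. Berger. *Rate Distortion Theory.* Prentice-Hall, 1971.

[2] T. Berger. The source coding game. *IEEE Trans. Inform. Theory*, 17(1):71–76, 1971.

[3] L. L. Campbell. Kraft inequality for decoding with respect to a fidelity criterion. *IEEE Trans. Inform. Theory*, 19(1):68–73, 1973.

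[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1):146–158, 1975.

[5] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Academic Press, 1981.

[6] A. Feinstein. A new basic theorem of information theory. *IRE Trans. Inform. Theory*, 4(4):2–22, 1954.

[7] R. G. Gallager. *Information Theory and Reliable Communication.* Wiley, 1968.

[8] V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 58(6):3309–3338, 2012.

[9] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13:383–390, 1975.

[10] K. Marton. Error exponent for source coding with a fidelity criterion. *IEEE Trans. Inform. Theory*, 20(2):197–199, 1974.

[11] N. Merhav. Refinements and generalizations of the Shannon lower bound via extensions of the Kraft inequality. *Entropy*, 28(1):76, 2026.

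[12] N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inform. Theory*, 44(6):2124–2147, 1998.

[13] I. Naiss and H. Permuter. Computable bounds for rate distortion with feed-forward for stationary and ergodic sources. arXiv:1106.0895, 2011.

[14] H. Palaiyanur, C. Chang, and A. Sahai. The source coding game with a cheating switcher. arXiv:0712.2870, 2007.

[15] F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 15(1):8–27, 1979.

[16] R. Venkataramanan and S. S. Pradhan. Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source. *IEEE Trans. Inform. Theory*, 53(6):2154–2179, 2007.

[17] V. Vovk. Aggregating strategies. *Proc. 3rd Annu. Workshop on Computational Learning Theory*, pages 371–383, 1990.

[18] T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory and to channel capacity theory. CCIT Report 372, Technion, February 2002.

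[19] T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Trans. Inform. Theory*, 49(12):3185–3194, 2003.
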